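# Control conditions for Halpern's iteration in Banach spaces with a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Halpern's iteration for nonexpansive mappings whose resolvent path converges, with control sequences satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We give a necessary and sufficient condition on $\{\alpha_n\}$ for strong convergence on all convex nonexpansive retracts of all Banach spaces with a uniformly Gâteaux differentiable norm. The condition is combinatorial, and linear mappings suffice to test it. When $\alpha_n$ is comparable to $n^{-a}$, $0<a\le1$, it reduces to the decay of an exponential sum, and the retract assumption can be dropped. In general this decay is not sufficient, even in reflexive spaces. As applications, we approximate zero points of accretive operators and find the sharp density exponent for anchoring at random times.

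*Key Words:* Accretive operator; Halpern iteration; Mistake bound; Nonexpansive retract; Uniformly Gâteaux differentiable norm.

*2020 Mathematics Subject Classification:* Primary 47H09, 47J26; Secondary 46B03, 47H06.

## 1 Introduction-Preliminaries

Let $E$ be a real Banach space and $J$ its normalized duality mapping. The norm of $E$ is uniformly Gâteaux differentiable if and only if, for every $h\in E$,
$$\sup_{\|x\|=1}\big(\|x+th\|+\|x-th\|-2\big)=o(t)\quad\text{as }t\downarrow0. \tag{1.1}$$
In this case $J$ is single-valued, and each function $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets. We shall often use the standard inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1.2}$$

Let $C\subset E$ be closed and convex. It is a nonexpansive retract of $E$ if some nonexpansive mapping $P:E\to C$ fixes every point of $C$. Let $T:C\to C$ be nonexpansive and $u\in C$. For $0<t<1$, let $z_t\in C$ be the solution of
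$$z_t=tu+(1-t)Tz_t.$$
Thus $z_t=(I+rA)^{-1}u$, where $A=I-T$ is accretive and $r=(1-t)/t$. We call $(E,C,T,u)$ *admissible* if the norm of $E$ is uniformly Gâteaux differentiable and $z_t$ converges strongly as $t\to0$. The limit $z$ is then a fixed point of $T$.

Halpern's iteration is
$$x_0\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\quad n\ge0, \tag{H}$$
where $\{\alpha_n\}\subset[0,1]$. Halpern [7] observed that one cannot dispense with the conditions
$$\text{(C1)}\ \ \lim_{n\to\infty}\alpha_n=0,\qquad\qquad\text{(C2)}\ \ \sum_{n=0}^\infty\alpha_n=\infty.$$
The problem of finding the exact conditions on $\{\alpha_n\}$ goes back to Halpern and Reich; see [15] and Suzuki [18], where it is shown that (C1) and (C2) do not suffice.

Sufficient conditions were given by Lions [8], Reich [14], Wittmann [21], Xu [22] and Cho, Kang and Zhou [4]. Shioji and Takahashi [16] proved convergence for all admissible data when, in addition, $\sum|\alpha_{n+1}-\alpha_n|<\infty$. All these conditions require $\{\alpha_n\}$ to vary slowly.

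One can instead change the mapping. Conditions (C1) and (C2) suffice for averaged mappings, by Chidume and Chidume [3] and Suzuki [17]. They also suffice if $T$ is replaced by resolvents whose parameters tend to infinity. Wang, Cho and Qin [20] proved this, with errors, on nonexpansive retracts of the spaces in Lemma 1.1 below.

Here we keep the smoothness and retract assumptions of [20], allow any nonexpansive mapping, and determine exactly what is required of $\{\alpha_n\}$. The answer uses a form of Littlestone's mistake bound [9].

A *predictor* is a real function $\pi$ of the finite strings $(t_1,s_1,\dots,t_{i-1},s_{i-1};t_i)$, where $i\geq1$, $t_1\le\dots\le t_i$ are integers and $s_j=\pm1$. It guesses a value at time $t_i$, knowing only the times and signs of its earlier mistakes.

A nonempty, uniformly bounded, translation invariant family $\mathcal G$ of functions $g:\mathbb Z\to\mathbb R$ is *predictable* if for each $\epsilon>0$ there are a predictor $\pi$ and an integer $M\geq1$ with the following property. Whenever $g\in\mathcal G$, $t_1\le\dots\le t_m$, $s_i=\pm1$ and
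$$s_i\big(g(t_i)-\pi(t_1,s_1,\dots,t_{i-1},s_{i-1};t_i)\big)>\epsilon,\qquad i=1,\dots,m,$$
we have $m\le M$.

A *window* is a finite interval $W$ of nonnegative integers whose mass $\alpha(W)=\sum_{k\in W}\alpha_k$ is at most $1$. We write $W\to\infty$ for $\min W\to\infty$. Our condition is the following.

(C3) *For every predictable family $\mathcal G$,*
$$\Delta_{\mathcal G}(W):=\sup_{g\in\mathcal G}\Big|\sum_{k\in W}\alpha_k\big(g(k+1)-g(k)\big)\Big|\to0\quad\text{as }W\to\infty.$$

By summation by parts, (C3) follows from (C1) together with either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

Under (C1) and (C2), we prove that (C3) is equivalent to the convergence of (H) for all admissible data in which $C$ is a nonexpansive retract (Theorem 2.1). Theorem 2.2 gives an explicit sufficient test, valid on every closed convex set, and an explicit necessary test. Theorem 3.2 shows that the necessary test is not sufficient in general.

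Necessity in Theorem 2.1 refers to the whole class of spaces with a uniformly Gâteaux differentiable norm. We do not claim that (C3) is necessary for the smaller classes of reflexive or uniformly smooth spaces.

We shall use three known results.

**Lemma 1.1** ([14], [19]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let its weakly compact convex subsets have the fixed point property for nonexpansive mappings. If $T$ has a fixed point, then $(E,C,T,u)$ is admissible for every $u\in C$. This applies, in particular, to uniformly smooth spaces.*

**Lemma 1.2** ([6]). *A bounded set $H\subset\ell^\infty(\Gamma)$ is relatively weakly compact if $\lim_n\lim_mh_n(\gamma_m)=\lim_m\lim_nh_n(\gamma_m)$ for all sequences $\{h_n\}\subset H$ and $\{\gamma_m\}\subset\Gamma$ for which both iterated limits exist.*

**Lemma 1.3** ([5]). *Let $H$ be a weakly compact, convex, symmetric subset of a Banach space $E$ with unit ball $B_E$. Let $\|\cdot\|_n$ be the gauge of $2^nH+2^{-n}B_E$. Then the space of all $x\in E$ with $(\sum_{n\ge1}\|x\|_n^2)^{1/2}<\infty$ is a reflexive Banach space in this norm. It contains $H$ and is continuously included in $E$.*

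In the next three lemmas, $(E,C,T,u)$ is admissible and has been translated so that $z=0$. We fix $R>\|u\|$ and put
$$\varphi(x)=\langle u,Jx\rangle,\qquad C_R=\{y\in C:\|y\|\le R\}.$$
The set $C_R$ is invariant under $T$, and $|\varphi|\le R^2$ on it. The first lemma is a nonlinear version of Novikoff's perceptron argument [11].

**Lemma 1.4.** *For every $\epsilon>0$ there are $\lambda>0$, $\eta\in(0,1)$ and an integer $M\geq1$ with the following property. Let $y\in C_R$, let $0\le t_1\le\dots\le t_m$ be integers, and let $s_i=\pm1$ satisfy $s_iu\in C$. Put*
$$v_1=0,\qquad v_{i+1}=T^{t_{i+1}-t_i}\big((1-\eta)v_i+\eta s_iu\big). \tag{1.3}$$
*If $s_i\big(\varphi(T^{t_i}y)-\lambda\varphi(v_i)\big)>\epsilon$ for all $i\le m$, then $m\le M$.*

**Proof.** Choose $\rho\in(0,1)$ such that $\rho(R+2)\le\epsilon/6$ and
$$|\varphi(x-w)-\varphi(x)|\le\epsilon/6\quad\text{for }\|x\|\le R,\ \|w\|\le2\rho.$$
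Put $\lambda=R^2/\rho^2$, and write $v'=(1-\eta)v+\eta su$. Choose $\eta$ so small that $\eta\|u\|\le\rho$ and
$$\lambda|\varphi(v')-\varphi(v)|\le\epsilon/6\quad\text{for }\|v\|\le\rho,\ s=\pm1.$$

Define $\Phi(x,v)=\|x-v\|^2+\lambda\|v\|^2$. Suppose that $\|x\|\le R$, $\Phi(x,v)\le R^2$ and $s(\varphi(x)-\lambda\varphi(v))>\epsilon$. Then $\|v\|\le\rho$ and $\|v'\|\le2\rho$. By (1.2),
$$\begin{aligned}
\|x-v'\|^2&\le\|x-v\|^2+2\eta\rho(R+2)-2\eta s\varphi(x-v'),\\
\|v'\|^2&\le\|v\|^2+2\eta s\varphi(v').
\end{aligned}$$
Hence
$$\Phi(x,v')\le\Phi(x,v)+2\eta\Big(\frac\epsilon2-s\big(\varphi(x)-\lambda\varphi(v)\big)\Big)\le\Phi(x,v)-\eta\epsilon.$$

Since $T0=0$, applying $T$ to both arguments does not increase $\Phi$. Starting from $\Phi(T^{t_1}y,0)\le R^2$, induction gives $0\le R^2-m\eta\epsilon$. We may therefore take $M=\lceil R^2/(\eta\epsilon)\rceil$. ∎

The next two lemmas are uniform versions of the usual steps in the analysis of (H); compare [16].

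**Lemma 1.5.** *For every $\epsilon>0$ there is $L\geq1$ such that $\frac1L\sum_{i=0}^{L-1}\varphi(T^iy)\le\epsilon$ for all $y\in C_R$.*

**Proof.** Since $z_t-Tz_t=t(u-Tz_t)$, inequality (1.2) gives
$$\|Ty-z_t\|^2\le\|y-z_t\|^2-2t\langle u-Tz_t,J(Ty-z_t)\rangle.$$
Both $z_t$ and $Tz_t$ tend to $0$. We can thus fix $t$ so that
$$\varphi(Ty)\le\frac\epsilon2+\frac{\|y-z_t\|^2-\|Ty-z_t\|^2}{2t},\qquad\forall y\in C_R.$$
Sum this along the orbit of $y$ and take $L$ large. ∎

**Lemma 1.6.** *Assume (C1), (C2) and*
$$\limsup_{W\to\infty}\ \sup_{y\in C_R}\ \sum_{k\in W}\alpha_k\varphi(T^{k-\min W}y)\le0. \tag{1.4}$$
*Then the sequence (H) converges strongly to $0$ for every $x_0\in C_R$.*

**Proof.** The sequence stays in $C_R$, and (1.2) gives
$$\|x_{k+1}\|^2\le(1-\alpha_k)\|x_k\|^2+2\alpha_k\varphi(x_{k+1}).$$
Let $W=\{n,\dots,m-1\}$ be a window of mass $a$, and put $y=Tx_n$. Since $\|x_{k+1}-Tx_k\|\le2R\alpha_k$, we have $\|x_{k+1}-T^{k-n}y\|\le2Ra$ for $k\in W$. Let $\omega$ be the modulus of continuity of $\varphi$ on $C_R$. Every product of factors $1-\alpha_k$ over a subinterval of $W$ lies in $[1-a,1]$. Hence
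$$\|x_m\|^2\le e^{-a}\|x_n\|^2+2\sum_{k\in W}\alpha_k\varphi(T^{k-n}y)+2a\,\omega(2Ra)+2R^2a^2.$$

Fix $0<\delta\le1/2$, and divide a tail of the integers into consecutive windows with masses in $[\delta,2\delta]$. By (1.4), the sum above is at most $\delta a$ for all late windows of this partition. For these,
$$\|x_m\|^2\le\Big(1-\frac a2\Big)\|x_n\|^2+\frac a2\,c(\delta),\qquad c(\delta)=4\delta+4\omega(4R\delta)+8R^2\delta.$$
Inside such a window, $\|x_k\|\le\|x_n\|+2R\delta$. Therefore $\limsup_k\|x_k\|\le\sqrt{c(\delta)}+2R\delta$. Let $\delta\to0$. ∎

The last lemma adapts an argument from online learning; see Ben-David, Pál and Shalev-Shwartz [1] and Rakhlin, Sridharan and Tewari [13].

**Lemma 1.7.** *Let $\mathcal G$ be predictable and bounded by $1$. For each integer $j\ge1$ there is $K_j\ge1$ with the following property, for every $m$. Let $\sigma_1,\dots,\sigma_m$ be independent symmetric signs. Let $\tau_1\le\dots\le\tau_m$ be integers and $b_i\in\{0,1\}$, where $\tau_i$ and $b_i$ are functions of $\sigma_1,\dots,\sigma_{i-1}$. Then*
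$$\mathbb E\Big[\sup_{g\in\mathcal G}\Big|\sum_ib_i\sigma_ig(\tau_i)\Big|-\frac1j\sum_ib_i\Big]\le K_j.$$

**Proof.** Take $\pi$ and $M$ for $\epsilon=1/(3j)$. Truncating $\pi$ to $[-1,1]$ creates no new mistakes, so we may assume $|\pi|\le1$. Call step $i$ active if $b_i=1$, and number the active steps $1,\dots,N$, where $N=\sum b_i$.

A *label* is a list $w=(n_1,s_1,\dots,n_r,s_r)$ with $0\le r\le M$, $1\le n_1<\dots<n_r$ and $s_p=\pm1$. Put $n(w)=n_r$, and $n(w)=0$ for the empty label. There are at most $(2n+1)^M$ labels with $n(w)\le n$.

Let $a_i^w$ be the guess of $\pi$ at time $\tau_i$ when its recorded mistakes are those active steps numbered $n_p$ which precede step $i$, with signs $s_p$. This guess depends only on $\sigma_1,\dots,\sigma_{i-1}$.

Given an outcome and $g\in\mathcal G$, run $\pi$ along the active steps and record its actual mistakes. This produces a label $w$ with $n(w)\le N$ and $\sum b_i|g(\tau_i)-a_i^w|\le\epsilon N+2M$. The random variable in the lemma is therefore at most $2M+Z$, where
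$$Z=\sup_{w,\pm}\Big(\pm\sum_ib_i\sigma_ia_i^w-\epsilon N-\epsilon n(w)\Big).$$
Since $\cosh\epsilon\le e^{\epsilon^2}$, successive conditioning gives
$$\mathbb E\exp\Big(\pm\epsilon\sum_ib_i\sigma_ia_i^w-\epsilon^2N\Big)\le1.$$
By Jensen's inequality, $e^{\epsilon\mathbb EZ}\le2\sum_we^{-\epsilon^2n(w)}$. The last sum is finite and depends only on $\epsilon$ and $M$. ∎

## 2 Main results

**Theorem 2.1.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy (C1) and (C2). The following statements are equivalent.*

(a) *For all admissible $(E,C,T,u)$ such that $C$ is a nonexpansive retract of $E$, and all $x_0\in C$, the sequence (H) converges strongly to $z=\lim_{t\to0}z_t$.*

(b) *For all admissible $(E,E,T,u)$ with $T$ linear, the sequence (H) with $x_0=0$ converges strongly.*

(c) *Condition (C3) holds.*

**Proof.** Clearly (a) implies (b).

First, we prove that (c) implies (a). Replacing $T$ by $TP$ changes neither $\{x_n\}$ nor $z_t$. We may thus assume that $C=E$ and, after a translation, that $z=0$. Fix $R>\max\{\|u\|,\|x_0\|\}$. Let $\mathcal G$ consist of the functions
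$$g_{y,n}(k)=\begin{cases}\varphi(T^{k-n}y),&k\ge n,\\0,&k<n,\end{cases}\qquad y\in C_R,\ n\in\mathbb Z.$$

This family is predictable. Indeed, use $\lambda\varphi(v_i)$ from (1.3) as the guess at time $t_i$. It depends only on the string of times and signs, and both signs are allowed because $C=E$. The first guess is $0$, so a first mistake on $g_{y,n}$ has $t_1\ge n$. Lemma 1.4, applied to the times $t_i-n$, bounds the number of mistakes.

Let $L$ be given by Lemma 1.5, let $W$ be a window, and put $g=g_{y,\min W}$. By translation invariance,
$$\sum_{k\in W}\alpha_kg(k)\le\sum_{k\in W}\alpha_k\frac1L\sum_{i=0}^{L-1}g(k+i)+L\Delta_{\mathcal G}(W)\le\epsilon+L\Delta_{\mathcal G}(W).$$
Hence (C3) gives (1.4), and Lemma 1.6 gives (a).

Next, we prove that (b) implies (c). Let $\mathcal G$ be predictable. After scaling, it is bounded by $1$. We construct a space from $\mathcal G$ by a directional version of Pisier's martingale renorming [12].

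*Step 1. The space and the mapping.* Let $h_0,h_1,\dots$ be the unit vectors in the space of finitely supported real sequences. Put
$$\Big|\sum_lc_lh_l\Big|_{\mathcal G}=\sup_{g\in\mathcal G}\Big|\sum_lc_lg(-l)\Big|,\qquad Th_l=h_{l+1}.$$
Let $E$ be the completion of the quotient by the kernel of this seminorm. By translation invariance, $T$ extends to a linear isometry of $(E,|\cdot|_{\mathcal G})$.

*Step 2. A smooth convex function.* With $K_j$ from Lemma 1.7, put $\delta_{l,j}=2^{-l-j-1}/K_j$ for $l\ge0$ and $j\ge1$. Then $\sum_{l,j}\delta_{l,j}K_j=1$.

Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs. A *plan* consists of a fixed finite number of moves acting on a vector of $E$. The $i$th move is chosen as a function of $\sigma_1,\dots,\sigma_{i-1}$, and is one of the following:

- apply $T$, at no cost;
- choose $(l,j)$ and add $\sigma_i\delta_{l,j}h_l$, at cost $\delta_{l,j}/j$.

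For the initial vector $x$, let $X$ be the final vector, and define
$$V(x)=\sup_{\text{plans}}\mathbb E\big(|X|_{\mathcal G}-\text{total cost}\big).$$

Let $\tau_i$ be the number of applications of $T$ before move $i$, and $\tau$ their total number. Let $b_i^{l,j}$ indicate that move $i$ has type $(l,j)$. Then
$$X=T^\tau x+\sum_{l,j}\delta_{l,j}\sum_ib_i^{l,j}\sigma_ih_{l+\tau-\tau_i}.$$
Translation invariance gives
$$\Big|\sum_ib_i^{l,j}\sigma_ih_{l+\tau-\tau_i}\Big|_{\mathcal G}=\sup_{g\in\mathcal G}\Big|\sum_ib_i^{l,j}\sigma_ig(\tau_i)\Big|.$$
Apply Lemma 1.7 for each $(l,j)$, and use the empty plan for a lower bound. We obtain
$$|x|_{\mathcal G}\le V(x)\le|x|_{\mathcal G}+1. \tag{2.1}$$

The function $V$ is convex and $1$-Lipschitz, being a supremum of such functions. Reversing the signs shows that it is even. Plans can be lengthened by final applications of $T$ without changing their payoff. We can therefore prescribe the first move and continue with any plans we like, which gives
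$$V(Tx)\le V(x),\qquad V(x+\delta_{l,j}h_l)+V(x-\delta_{l,j}h_l)-2V(x)\le\frac{2\delta_{l,j}}j.$$
By convexity, the second inequality persists with any $t\in(0,\delta_{l,j}]$ in place of $\delta_{l,j}$. Thus, for every $l$,
$$\sup_{x\in E}\big(V(x+th_l)+V(x-th_l)-2V(x)\big)=o(t). \tag{2.2}$$

*Step 3. The norm.* Put
$$\|x\|=\inf_{r>0}r\big(1+V(x/r)^2\big).$$
The expression under the infimum is jointly sublinear in $(x,r)$ and even in $x$. By (2.1), $2|x|_{\mathcal G}\le\|x\|\le5|x|_{\mathcal G}$. So $\|\cdot\|$ is an equivalent norm, and $\|Tx\|\le\|x\|$.

If $\|x\|=1$, the bound $r(1+V(x/r)^2)\ge r+|x|_{\mathcal G}^2/r$ shows that the infimum is attained at some $r\in[1/50,2]$. Use this same $r$ for $x\pm th_l$. With $y=x/r$ and $w=th_l/r$, we get
$$\begin{aligned}
\|x+th_l\|+\|x-th_l\|-2&\le r\big(V(y+w)^2+V(y-w)^2-2V(y)^2\big)\\
&\le2rV(y)\big(V(y+w)+V(y-w)-2V(y)\big)+2r|w|_{\mathcal G}^2.
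\end{aligned}$$
Since $V(y)\le26$, (2.2) gives (1.1) for $h=h_l$. The directions $h$ satisfying (1.1) form a closed linear subspace, by convexity and Lipschitz continuity of the norm. Hence the norm is uniformly Gâteaux differentiable.

*Step 4. The iteration.* Take $u=(I-T)h_0$. Then
$$z_t=th_0-t^2\big(I-(1-t)T\big)^{-1}Th_0,\qquad\|z_t\|\le2t\|h_0\|. \tag{2.3}$$
So $(E,E,T,u)$ is admissible, and by (b) the sequence (H) with $x_0=0$ converges. Its limit is fixed by $T$, by (C1), and lies in $\overline{(I-T)E}$. The Cesàro means of $T$ tend to $0$ on this subspace. Hence $x_n\to0$.

For a window $W=\{n,\dots,m-1\}$,
$$x_m-\prod_{k\in W}(1-\alpha_k)\,T^{m-n}x_n=\sum_{k\in W}\alpha_k\prod_{i=k+1}^{m-1}(1-\alpha_i)\,(h_{m-1-k}-h_{m-k}).$$
Testing this with $g(m+\cdot)\in\mathcal G$ gives
$$\Delta_{\mathcal G}(W)\le|x_m|_{\mathcal G}+|x_n|_{\mathcal G}+2\alpha(W)^2.$$
Given $\delta>0$, every late window splits into at most $1+1/\delta$ windows of mass at most $2\delta$. Adding their estimates yields $\limsup_{W\to\infty}\Delta_{\mathcal G}(W)\le4\delta$. Since $\delta$ is arbitrary, (C3) follows. ∎

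We now turn to conditions that can be checked by computation. For a window $W$ with $|W|$ elements, put
$$\Lambda(W)=\max_{\theta\in\mathbb R}\Big|(1-e^{i\theta})\sum_{k\in W}\alpha_ke^{ik\theta}\Big|,\qquad D(W)=1+|W|\sum_{k\in W}\alpha_k^2.$$
The number $D(W)$ is large when substantial mass is concentrated on a small proportion of $W$.

**Theorem 2.2.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy (C1) and (C2).*

(a) *Suppose that $\Lambda(W)D(W)^K\to0$ as $W\to\infty$, for every $K>0$. Then (H) converges strongly to $z$ for all admissible $(E,C,T,u)$ and all $x_0\in C$. Here $C$ need not be a retract.*

(b) *If (C3) holds, then $\Lambda(W)\to0$ as $W\to\infty$.*

**Proof.** (a) We translate so that $z=0$, fix $R>\max\{\|u\|,\|x_0\|\}$, and verify (1.4). Fix $\epsilon>0$. Take $\lambda,\eta,M$ from Lemma 1.4, and $L$ from Lemma 1.5 with $\epsilon/\lambda$ in place of $\epsilon$. Put $B=(1+\lambda)R^2$.

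Let $W=\{n,\dots,n+N-1\}$ be a window and $y\in C_R$. Put $a(k)=\alpha_{n+k}$ for $0\le k<N$ and $g(k)=\varphi(T^ky)$ for $k\ge0$. Extend both functions to $\mathbb Z$ by zero. Write
$$a^*=\max a,\qquad\Lambda=\Lambda(W),\qquad D=D(W),\qquad d=\lceil2MB^2D/\epsilon^2\rceil.$$
We must estimate
$$S=\sum_ka(k)g(k)=\frac1N\sum_{t=0}^{N-1}\sum_{|s|<N}a(s+t)g(s+t).$$

Each difference $a(k)-a(k-1)$ is a Fourier coefficient of a function bounded by $\Lambda$. If $N\le d$, it follows that $S\le R^2d^2\Lambda$, which tends to $0$. Assume from now on that $N>d$.

First, we bound most values of $g(s+\cdot)$ from above by one of a small number of functions. The method is sample compression [10]. For $c\subset\{0,\dots,N-1\}$, define $v_c(0)=0$ and
$$v_c(t+1)=\begin{cases}T\big((1-\eta)v_c(t)+\eta u\big),&t\in c,\\Tv_c(t),&t\notin c.\end{cases}$$
Put $\psi_c(t)=\lambda\varphi(v_c(t))$. Then $v_c(t)\in C_R$, and $\psi_c(t)$ depends only on $c\cap[0,t)$.

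For $Q\subset\{0,\dots,N-1\}$, define $c=c(s,Q)$ recursively by
$$t\in c\iff t\in Q\ \text{ and }\ g(s+t)>\psi_c(t)+\epsilon.$$
The first element $t$ of $c$, if any, satisfies $s+t\ge0$. Lemma 1.4, with all signs positive, gives $|c(s,Q)|\le M$.

Call $(s,t)$ *bad* for $Q$ if $g(s+t)>\psi_{c(s,Q)}(t)+\epsilon$. This happens exactly when $t\in c(s,Q\cup\{t\})$. Choose a $d$-element set $Q$ uniformly at random, and then $t\notin Q$ uniformly at random. Given $Q\cup\{t\}$, the point $t$ is uniform in this set, so $(s,t)$ is bad with probability at most $M/(d+1)$. For each $s$, the expected number of bad $t$ is therefore at most
$$M+\frac{(N-d)M}{d+1}\le\frac{MN}d.$$

Fix $Q$ with at most $2MN^2/d$ bad pairs. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_{(s,t)\text{ bad}}a(s+t)\le\Big(\frac{2MD}d\Big)^{1/2}\le\frac\epsilon B.$$
Since $g(s+t)-\psi_c(t)\le B$ always, we obtain
$$S\le2\epsilon+\sum_c\sum_{t=0}^{N-1}w_c(t)\psi_c(t),\qquad w_c(t)=\frac1N\sum_{\substack{|s|<N\\c(s,Q)=c}}a(s+t). \tag{2.4}$$
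At most $(d+1)^M$ sets $c$ occur.

Next, we show that the weights $w_c$ vary slowly. Put $m_c=\max w_c$. Then
$$\sum_c\sum_{t=0}^{N-1}w_c(t)\le1,\qquad\sum_cm_c\le2a^*.$$
Parseval's identity gives $\sum_{t\in\mathbb Z}|w_c(t+1)-w_c(t)|^2\le2\Lambda^2/N$. So the total variation of $w_c1_{[0,N)}$ is at most $\sqrt2\Lambda+2m_c$.

Replace $\psi_c(t)$ in (2.4) by $\frac1L\sum_{i=0}^{L-1}\psi_c(t+i)$. For each $c$, this changes the sum over $t$ by at most $LB(\sqrt2\Lambda+2m_c)$. By Lemma 1.5, the new value is at most $\epsilon$ unless $[t,t+L)$ meets $c$. That happens for at most $ML$ values of $t$. Altogether,
$$S\le3\epsilon+LB\big(\sqrt2\,(d+1)^M\Lambda+(2M+4)a^*\big).$$
The constants $L,B,M$ do not depend on $W$ or $y$, and $d=O(D)$. The last term thus tends to $0$ as $W\to\infty$. This proves (1.4), and Lemma 1.6 applies.

(b) Suppose that $W_n\to\infty$ and $\Lambda(W_n)\ge c_0>0$, the maximum being attained at $\theta_n\in[0,2\pi]$. Passing to a subsequence, we may assume that $\theta_n\to\theta$ and
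$$L_{n-1}|\theta_n-\theta|\le\frac1n,\qquad\text{where }L_0=0,\quad L_n=|W_1|+\dots+|W_n|.$$
Let $\mathcal G$ consist of the functions
$$g(k)=\cos(\theta_nk+\phi)1_H(k),$$
where $n\ge1$, $\phi\in\mathbb R$ and $H$ is a translate of $W_n$. Taking $H=W_n$ and a suitable $\phi$ gives $\Delta_{\mathcal G}(W_n)\ge c_0-\alpha_{\max W_n}$. To contradict (C3), it remains to prove that $\mathcal G$ is predictable.

Fix $\epsilon>0$. A *round of frequency $\vartheta$* starts with $v=0\in\mathbb C$ and guesses $\operatorname{Re}(ve^{i\vartheta t})$ at time $t$. After a mistake of sign $s$ at time $t$, it replaces $v$ by $v+\frac\epsilon2se^{-i\vartheta t}$. The round ends after $\lceil4/\epsilon^2\rceil$ mistakes.

Suppose that, at the times of these mistakes, $g$ is within $\epsilon/2$ of one function $\operatorname{Re}(\zeta e^{i\vartheta t})$ with $|\zeta|=1$. Then every mistake decreases $|\zeta-v|^2$ by more than $\epsilon^2/4$. In this case the round cannot end.

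Our predictor guesses $0$ until its first mistake, at time $t_1$. It then proceeds as follows:

1. It plays rounds of frequencies $\theta_1,\dots,\theta_{n_0}$, where $n_0=\lceil2/\epsilon\rceil$.
2. It plays a round of frequency $\theta$, ending at some time $t'$.
3. It plays a round of frequency $\theta_p$, where $L_{p-1}\le t'-t_1<L_p$.
4. It guesses $0$ forever.

Let $g$ have index $n$ and interval $H$. Necessarily $t_1\in H$. Suppose that all the rounds end inside $H$. The first stage forces $n>n_0$, and we have $t'-t_1<L_n$. If $t'-t_1<L_{n-1}$, then on $[t_1,t']$ the function $g$ is within $1/n\le\epsilon/2$ of a wave of frequency $\theta$. This is impossible by the second stage. Hence $p=n$, which is impossible by the third stage.

So if all the rounds end, the last one ends to the right of $H$, and no further mistake occurs. The number of mistakes is at most $1+(n_0+2)\lceil4/\epsilon^2\rceil$. ∎

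For control sequences of the customary sizes, the two tests coincide.

**Corollary 2.3.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy $c_1n^{-a}\le\alpha_n\le c_2n^{-a}$ for $n\geq1$, where $c_1,c_2>0$ and $0<a\le1$. Then (H) converges strongly for all admissible $(E,C,T,u)$ and all $x_0\in C$ if and only if $\Lambda(W)\to0$ as $W\to\infty$.*

**Proof.** A window beginning at $n\ge1$ lies in $[n,e^{1/c_1}n]$. The ratios of its weights are therefore uniformly bounded, and so is $D(W)$. Apply Theorems 2.1 and 2.2. ∎

For example, let $\alpha_n=(2+\sin n^2)/(3n)$. Weyl's estimate $\sup_\theta|\sum_{k\le N}e^{i(k^2+k\theta)}|=o(N)$ and partial summation give $\Lambda(W)\to0$. Thus (H) converges in every uniformly smooth space whenever $T$ has a fixed point. This sequence does not vary slowly: $\sum_{k=n}^{2n}|\alpha_{k+1}-\alpha_k|$ does not tend to $0$.

## 3 Applications

We first return to zero points of accretive operators, with the two kinds of errors used in [20].

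**Theorem 3.1.** *Let $E$ be as in Lemma 1.1, and let $A\subset E\times E$ be $m$-accretive with resolvent $J_r=(I+rA)^{-1}$, where $r>0$. Let $B:E\to E$ be such that $I-rB$ is nonexpansive and $(A+B)^{-1}(0)\ne\emptyset$. For $u,x_0\in E$, put*
$$x_{n+1}=\alpha_nu+\beta_nJ_r(x_n-rBx_n+e_{n+1})+\gamma_nf_n,\quad n\ge0,$$
*where $\{f_n\}\subset E$ is bounded. Suppose that*

(a) *$\alpha_n,\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$;*

(b) *$\{\alpha_n\}$ satisfies (C1), (C2) and (C3);*

(c) *$\sum\gamma_n<\infty$ and $\sum\|e_n\|<\infty$.*

*Then $\{x_n\}$ converges strongly to a zero of $A+B$.*

**Proof.** The mapping $T=J_r(I-rB)$ is nonexpansive on $E$, and its fixed points are the zeros of $A+B$. By Lemma 1.1 and Theorem 2.1, the exact iteration (H), denoted by $\{y_n\}$, converges to one of them. With $K=\sup_n\|f_n-Ty_n\|$,
$$\|x_{n+1}-y_{n+1}\|\le(1-\alpha_n)\|x_n-y_n\|+\|e_{n+1}\|+K\gamma_n.$$
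By (C2), $\limsup_n\|x_n-y_n\|\le\sum_{k\ge m}(\|e_{k+1}\|+K\gamma_k)$ for every $m$. Let $m\to\infty$. ∎

Next, we use the anchor only at random times, keeping the mean weight equal to $1/n$. Such random sets of times were studied in ergodic theory by Bourgain [2].

**Theorem 3.2.** *Let $1/n\le p_n\le1$ and $p_n=n^{-\kappa+o(1)}$, where $0\le\kappa<1$. Let $\xi_n\in\{0,1\}$ be independent with $\mathbb P(\xi_n=1)=p_n$. Put $\alpha_0=0$ and $\alpha_n=\xi_n/(np_n)$ for $n\geq1$. Almost surely, (C1) and (C2) hold, $\Lambda(W)\to0$ as $W\to\infty$, and the following statements are true.*

(a) *If $\kappa=0$, then (H) converges strongly to $z$ for all admissible $(E,C,T,u)$ and all $x_0\in C$.*

(b) *If $\kappa>0$, there are admissible data $(Y,Y,T,u)$, depending on the outcome, with $Y$ reflexive and $T$ linear, for which (H) with $x_0=0$ does not converge strongly.*

**Proof.** Put $\beta=(1-\kappa)/3$. For $k\in[n,3n]$, the independent variables $\alpha_k-1/k$ have mean zero. Their absolute values and the sum of their variances are at most $n^{\kappa-1+o(1)}$. For an interval $W\subset[n,3n]$ and a real $\theta$, Bernstein's inequality gives
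$$\mathbb P\Big(\Big|\sum_{k\in W}\Big(\alpha_k-\frac1k\Big)e^{ik\theta}\Big|>n^{-\beta}\Big)\le4\exp\big(-n^{\beta-o(1)}\big).$$
These sums are $O(n^2)$-Lipschitz in $\theta$. Take a union bound over $W$ and over a net of mesh $n^{-3}$. By the Borel–Cantelli lemma, almost surely all these sums are $O(n^{-\beta})$, uniformly in $W$ and $\theta$.

In particular, $\sum_{k=n}^{3n}\alpha_k\to\log3>1$. This gives (C2), and shows that every late window beginning at $n$ lies in $[n,3n]$. Condition (C1) holds because $\kappa<1$. For such a window, $|(1-e^{i\theta})\sum_{k\in W}e^{ik\theta}/k|\le2/n$. Therefore
$$\Lambda(W)=O(n^{-\beta}),\qquad D(W)\le n^{\kappa+o(1)}. \tag{3.1}$$
Part (a) now follows from Theorem 2.2.

Let $\kappa>0$. Put
$$S=\{k:\xi_k=1\},\qquad W_j=(2^j,2^{j+1}]\cap\mathbb Z,\qquad S_j=S\cap W_j.$$
Fix an integer $q\ge6/\kappa$, and note that $p_k=O(k^{-\kappa/2})$.

First, we show that almost surely there is $j_0$ with the following property.

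(∗) *For every $q$-element set $Q\subset\mathbb Z$, fewer than $q^3$ pairs $(j,b)$ with $j\ge j_0$, $b\in\mathbb Z$ satisfy $b+Q\subset S_j$.*

Call $(Q,b_1,\dots,b_q)$ a configuration if $|Q|=q$, $\min Q=0$, each $b_i\ge\max Q$, and the sets $b_i+Q$ are pairwise disjoint subsets of $S$. The expected number of configurations is at most a constant times
$$\sum_{h\ge1}h^{q-2}\Big(\sum_{b\ge h}b^{-\kappa q/2}\Big)^q<\infty.$$
So almost surely there are only finitely many. Choose $2^{j_0}$ larger than every $b_i$ occurring in them.

In (∗) we may assume $\min Q=0$. If $b+Q\subset S_j$, then $b$ determines $j$, and $b>2^j>\max Q$. Each translate of $Q$ meets at most $q^2$ translates, including itself. Any $q^3$ translates therefore include $q$ pairwise disjoint ones. A failure of (∗) would thus give a configuration beyond $2^{j_0}$, a contradiction.

Next, we show that (C3) fails. Let
$$\Gamma=\{(j,b):j\ge j_0,\ b\in\mathbb Z\},\qquad\mathcal G=\{1_{S_j}(b+\cdot):(j,b)\in\Gamma\}.$$
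To predict a member of $\mathcal G$, use only the guesses $0$ and $1$, so that each mistake reveals the true value. At first, guess $0$ except at points already known to lie in the support. After $q$ mistakes, (∗) leaves fewer than $q^3$ candidates. From then on, follow a candidate that has not been eliminated. There are at most $q+q^3$ mistakes, so $\mathcal G$ is predictable.

The expectation of $\sum_{k\in W_j}\alpha_k\xi_{k+1}$ is $O(2^{-\kappa j/2})$, so this sum tends to $0$ almost surely. Also $\alpha(W_j)\to\log2<1$. Testing with $g=1_{S_j}$ gives $\liminf_j\Delta_{\mathcal G}(W_j)\ge\log2$.

Let $E,T,h_l,u$ be constructed from $\mathcal G$ as in the proof of Theorem 2.1. By Step 4 of that proof, the sequence (H) with $x_0=0$ does not converge in $E$.

Finally, we pass to a reflexive space. The space $E$ embeds isomorphically in $\ell^\infty(\Gamma)$ by $h_l(j,b)=1_{S_j}(b-l)$. By (∗), this zero-one matrix has no all-ones submatrix with $q$ rows and $q^3$ columns. Along distinct rows and distinct columns, every iterated limit that exists is therefore $0$. If a row or a column is repeated infinitely often, the two iterated limits agree trivially.

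By Lemma 1.2 and Krein's theorem, the closed absolutely convex hull $H$ of $\{h_l\}$ is weakly compact. Moreover, $TH\subset H$. Define
$$\nu_n(x)^2=\inf_{r\ge0,\ w\in H}\big(4^{-n}r^2+4^n\|x-rw\|^2\big),\qquad\|x\|_Y^2=\sum_{n\ge1}\nu_n(x)^2.$$
The norm $\nu_n$ is within a factor $\sqrt2$ of the gauge in Lemma 1.3. Thus $Y=\{x:\|x\|_Y<\infty\}$ is reflexive, contains every $h_l$, and is continuously included in $E$. Since $\nu_n(Tx)\le\nu_n(x)$, the mapping $T$ is nonexpansive on $Y$.

Fix $h\in Y$ and let $\|x\|_Y=1$. In a nearly optimal decomposition for $\nu_n(x)$ we have $\|x-rw\|\le1$. Using the same $r,w$ for $x\pm th$, we obtain
$$\begin{aligned}
&\nu_n(x+th)^2+\nu_n(x-th)^2-2\nu_n(x)^2\\
&\qquad\le4^n\sup_{\|y\|\le1}\big(\|y+th\|^2+\|y-th\|^2-2\|y\|^2\big).
\end{aligned}$$
For fixed $n$, the right side is $o(t)$, by (1.2) and the uniform continuity of $\langle h,J\cdot\rangle$. By the triangle and Cauchy–Schwarz inequalities, the sum of the left sides over $n>n_0$ is at most
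$$4t\Big(\sum_{n>n_0}\nu_n(h)^2\Big)^{1/2}+2t^2\|h\|_Y^2.$$
Letting $t\to0$ and then $n_0\to\infty$ shows that $\|x+th\|_Y^2+\|x-th\|_Y^2-2=o(t)$, uniformly in $x$. Since $a+b-2\le(a^2+b^2-2)/2$, the norm of $Y$ satisfies (1.1).

Formula (2.3) holds in $Y$, so $(Y,Y,T,u)$ is admissible. The sequence (H) cannot converge in $Y$, because it does not converge in $E$. ∎

Taking $\kappa>0$ small in (3.1) shows that no single exponent $K$ can replace "every $K$" in Theorem 2.2(a), even for linear mappings on reflexive spaces.

## References

[1] S. Ben-David, D. Pál, S. Shalev-Shwartz, Agnostic online learning, in: Proc. 22nd Conference on Learning Theory, 2009.

[2] J. Bourgain, On the maximal ergodic theorem for certain subsets of the integers, Israel J. Math. 61 (1988) 39-72.

[3] C.E. Chidume, C.O. Chidume, Iterative approximation of fixed points of nonexpansive mappings, J. Math. Anal. Appl. 318 (2006) 288-295.

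[4] Y.J. Cho, S.M. Kang, H. Zhou, Some control conditions on iterative methods, Comm. Appl. Nonlinear Anal. 12 (2005) 27-34.

[5] W.J. Davis, T. Figiel, W.B. Johnson, A. Pełczyński, Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311-327.

[6] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, Amer. J. Math. 74 (1952) 168-186.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957-961.

[8] P.L. Lions, Approximation de points fixes de contractions, C. R. Acad. Sci. Paris Sér. A-B 284 (1977) A1357-A1359.

[9] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285-318.

[10] N. Littlestone, M.K. Warmuth, Relating data compression and learnability, Technical report, University of California, Santa Cruz, 1986.

[11] A.B.J. Novikoff, On convergence proofs on perceptrons, in: Proc. Symposium on the Mathematical Theory of Automata, 1962, 615-622.

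[12] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326-350.

[13] A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers, Probab. Theory Related Fields 161 (2015) 111-153.

[14] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287-292.

[15] S. Reich, Some problems and results in fixed point theory, Contemp. Math. 21 (1983) 179-187.

[16] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641-3645.

[17] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007) 99-106.

[18] T. Suzuki, Reich's problem concerning Halpern's convergence, Arch. Math. 92 (2009) 602-613.

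[19] W. Takahashi, Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, J. Math. Anal. Appl. 104 (1984) 546-553.

[20] S.H. Wang, S.Y. Cho, X.L. Qin, Iterative methods for zero points of accretive operators in Banach spaces, An. Şt. Univ. Ovidius Constanţa 20(1) (2012) 329-344.

[21] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486-491.

[22] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240-256.
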